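\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\def\Mc{\mathcal{M}}
\def\Lc{\mathcal{L}}
\def\Cc{\mathcal{C}}
\def\Gc{\mathcal{G}}
\def\Sc{\mathcal{S}}
\def\Bc{\mathcal{B}}
\def\Tc{\mathcal{T}}
\def\Oc{\mathcal{O}}
\def\Ec{\mathcal{E}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\title{RLHF beyond IIA:\\ Perverse Incentives Persist for Small, Well-Posed Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perverse incentives in reinforcement learning from human feedback (RLHF) have been attributed to models that assume independence of irrelevant alternatives (IIA). We show that they persist without this assumption, given unlimited data and queries of any fixed size $k$.

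First, let a model describe each message only by $a$ fitted parameters, and let its loss be smooth, convex or quadratically penalized, and well-posed on two messages. However the policy is derived from the fit, there are a base model and a population on $O(ak/\epsilon)$ messages for which the favorite of a $1-\epsilon$ majority is generated with probability at most $\epsilon$.

Second, consider any algorithm that treats messages symmetrically and fits a smooth, strongly convex loss. If, away from ties, its policy is continuous in the data and exactly invariant to duplicated messages, then it needs at least $m^2/4-km$ parameters on $m$ messages, for all large $m$. Nash learning from human feedback attains this order.
\end{abstract}

\section{Introduction}

Most RLHF algorithms proceed in two steps. They fit a model to preference data by minimizing a loss, and then they derive a policy from the fit. Usually the model is a logit with one reward per message, which satisfies IIA. Xu et al.\ \cite{xu} showed that several such algorithms can learn to suppress the very content that most annotators prefer. The outcome depends on how many equivalent versions of each message there are and on how often the base model samples them. Xu et al.\ identified IIA as the cause and left open the design of better algorithms and query formats.

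That diagnosis suggests keeping the two steps and replacing the logit. One might use a mixture of rewards \cite{chakraborty}, a vector embedding of each message \cite{zhang}, another loss, or another query format. We ask whether changes of this kind can suffice. Under regularity conditions on the loss, they cannot, unless the number of parameters {\it per message} grows in proportion to the number of messages.

Our first result, Theorem \ref{th:majority}, concerns models that describe each message only by a fitted vector in $\R^a$. The loss must be smooth, either convex or quadratically penalized, and well-posed on two messages. For any such model we construct a base model and, say, one hundred populations. In each population more than $99\%$ of individuals agree on a favorite kind of response, and no two populations agree on the same kind. Nevertheless, all of them produce exactly the same fitted parameters. No way of deriving a policy from these parameters can serve them all. The construction uses $O(ak)$ messages.

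Our second result, Theorem \ref{th:quadratic}, places no restriction on the architecture. Parameters may be shared, and the loss may change with the number $m$ of messages. We require the fit to be regular, as it is for smooth, strongly convex losses, and to treat messages symmetrically. If the policy is continuous and unaffected by duplicates, except at ties, then the model has at least $m^2/4-km$ parameters for all large $m$. A table of all pairwise preferences, as used in Nash learning from human feedback (NLHF) \cite{munos}, has $m(m-1)/2$. The bound is therefore tight up to an asymptotic factor of two.

Earlier negative results concern particular models or particular targets. The pairwise logit fit orders messages by Borda count \cite{siththaranjan}. It is sensitive to near-duplicates \cite{procaccia} and to the distribution of queries \cite{golz}, and the latter effect is the starting point of our first proof. Ge et al.\ \cite{ge} prove that linear scalar rewards fit by convex pairwise losses violate basic voting axioms; see \cite{hollender,holliday} for further axiomatic analyses. In learning to rank, convex losses on scalar scores cannot recover the ranking that minimizes pairwise disagreement \cite{duchi,calauzenes}, and Ramaswamy and Agarwal \cite{ramaswamy} show that this target requires quadratically many parameters. Theirs is the closest bound we know to Theorem \ref{th:quadratic}. Like other bounds on elicitation complexity \cite{frongillo}, it starts from a prescribed target. Theorem \ref{th:quadratic} prescribes none.

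Both theorems concern algorithms that fit once. To complement them, we show that repeatedly imitating choices among the current policy's own samples avoids both failures with one parameter per message.

\section{Messages, Populations, and Preference Data}

We first fix terminology, mostly following \cite{xu}. Prompts play no role and are omitted.

\subsection{Messages and Policies}

Let $\Mc$ be a finite set of {\it messages}. A {\it policy} $\pi$ is a probability distribution on $\Mc$. The base language model is a policy $\mu$ that gives every message positive probability.

\subsection{Populations}

Each individual has a ranking $z$ of $\Mc$, and a {\it population} $p$ is a distribution over rankings. Indifference is expressed by breaking ties uniformly at random. The logit, soft choice, and dichotomy models of \cite{xu} are all populations in this sense. An individual {\it favors} a set $\Cc\subseteq\Mc$ if they rank every message in $\Cc$ above every other message.

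\subsection{Preference Data}

A {\it query} presents $k\ge2$ messages, possibly with repetitions, to a random individual. The answer is a function of how the individual ranks them. It could be the favorite, the top few, or the entire ranking. We study the limit of unlimited data, in which the empirical loss is replaced by its expectation.

\subsection{Duplicates}

To {\it duplicate} messages, replace each $x$ by $n_x\ge1$ copies. Each individual puts these copies in the place of $x$, in a uniformly random order. This is a special case of cloning \cite{tideman}. The dichotomy model results from duplicating two messages. We {\it merge} a policy on the enlarged set by adding up the probabilities of the copies of each message.

\subsection{Ties}

The {\it margin matrix} of a population has entries
$$\Gamma_p(x,y)=p(x\text{ above }y)-p(y\text{ above }x).$$
A policy $\pi$ is a {\it maximal lottery} if $\Gamma_p\pi\le0$ entrywise \cite{fishburn}. One always exists, and it is generically unique \cite{brandl}. We call $p$ {\it tie-free} if its maximal lottery is unique.

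\section{RLHF Algorithms}

We consider two classes of algorithms that fit a model and then derive a policy from it. In neither class is the model required to satisfy IIA.

\subsection{Models with a Vector per Message}

An {\it instance} is a triple $I=(\Mc,\mu,p)$. Each query consists of $k$ independent draws from $\mu$. Let $X_{(1)},\ldots,X_{(k)}$ be these draws, sorted from best to worst by a random individual. The model assigns a vector $e_x\in\R^a$ to each message and minimizes
$$\Lc_I(e)=\E\left[\ell\big(e_{X_{(1)}},\ldots,e_{X_{(k)}}\big)\right].$$
The function $\ell$ encodes the choice model, the query format, and any penalty. For example, if only the favorite is reported, then $\ell$ is symmetric in its last $k-1$ arguments. Splitting an answer into pairwise comparisons is another choice of $\ell$. The policy may be any function of $\mu$ and the fitted vectors.

\begin{assumption}[vector architecture]
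\label{as:vector}
The function $\ell:(\R^a)^k\to\R$ is twice continuously differentiable and is the same for all instances. Either {\rm(i)} $\Lc_I$ is convex for every instance $I$, or {\rm(ii)} $\ell(e_1,\ldots,e_k)\ge\lambda\sum_i\|e_i\|^2$ for some $\lambda>0$.
\end{assumption}

Condition (ii) holds for any nonnegative loss with a quadratic penalty. We call a function {\it well-posed} if it has a unique global minimizer and its Hessian there is positive definite. The next assumption requires this in just one situation: there is one common message, and one rare message that a fraction $q$ prefers.

\begin{assumption}[well-posedness on two messages, at level $\epsilon$]
\label{as:two}
The function $e\mapsto\ell(e,\ldots,e)$ is well-posed, with minimizer $e_0$. For some $q\in(1-\epsilon,1)$, so is the function
$$y\mapsto q\,\ell(y,e_0,\ldots,e_0)+(1-q)\,\ell(e_0,\ldots,e_0,y).$$
\end{assumption}

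Lemma \ref{le:examples} verifies both assumptions, at every level $\epsilon$, for three kinds of loss. The first is any smooth, strongly convex $\ell$. The second is the logit loss that underlies reward learning, DPO, and inclusive learning in \cite{xu}, with rewards normalized to have mean zero. The third is the nonconvex pairwise log loss of a mixture of any number of logits, with fixed weights and any positive quadratic penalty.

\subsection{General Parametric Models}

For each $m$, let $\Mc=\{1,\ldots,m\}$ and let parameters $\theta$ range over an open subset of $\R^{d(m)}$. Let $\ell_m(\theta,z)$ be the loss contributed by an individual with ranking $z$, averaged over queries. The algorithm fits parameters $\theta(p)$ and outputs a policy $f(p)$ that depends on $p$ only through $\theta(p)$. We write $p_0$ for the uniform distribution over rankings.

\begin{assumption}[regular fit]
\label{as:regular}
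The following hold for every $m$.
\begin{enumerate}
\item[\rm(a)] The loss $\ell_m(\theta,z)$ is a sum of terms that are twice continuously differentiable in $\theta$. Each term depends on $z$ only through the order of a fixed set of at most $k$ messages.
\item[\rm(b)] For every population $p$, the function $\E_{Z\sim p}[\ell_m(\cdot,Z)]$ has exactly one stationary point $\theta(p)$, and its Hessian there is positive definite.
\item[\rm(c)] For every relabeling $\sigma$ of messages, $\theta(p)=\theta(p')$ implies $\theta(\sigma p)=\theta(\sigma p')$. The policy $f(p_0)$ is uniform.
\end{enumerate}
\end{assumption}

Part (b) holds for smooth, strongly convex losses on $\R^{d(m)}$ and is preserved by smooth changes of coordinates. Some such condition is needed for parameter counts to be meaningful, since an arbitrary loss could encode every pairwise majority in one real number. Part (c) says that the algorithm learns about messages only from preferences.

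We call an algorithm {\it duplicate-proof} if it has two properties. First, $f$ is continuous on the tie-free populations. Second, whenever $p$ is tie-free and $p'$ is obtained from $p$ by duplication, merging $f(p')$ gives $f(p)$. Exempting ties only weakens the requirement, and it admits the next example.

\subsection{Nash Learning from Human Feedback}

NLHF without regularization fits all pairwise preferences and outputs a maximal lottery \cite{munos,maura}. To be specific, we fit one margin per pair by squared loss and output the maximal lottery of least Euclidean norm. The following known facts \cite{brandl} serve as our benchmark.

\begin{restatable}[NLHF]{proposition}{PropNash}
\label{pr:nash}
NLHF satisfies Assumption \ref{as:regular} with $k=2$ and $d(m)=m(m-1)/2$. It is duplicate-proof, and it gives probability one to any nonempty set favored by a strict majority.
\end{restatable}

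\section{Perverse Incentives}

We now state our results and explain the mechanism behind each. Proofs are in the appendix.

\subsection{Overruled Majorities}

\begin{restatable}[failure of vector models]{theorem}{ThmMajority}
\label{th:majority}
Let $\epsilon\in(0,1/2)$ and $n=\lceil1/\epsilon\rceil$. Under Assumptions \ref{as:vector} and \ref{as:two}, there are a set $\Mc$ of at most $1+(a+1)kn$ messages, a base model $\mu$, disjoint nonempty sets $\Cc_1,\ldots,\Cc_n\subseteq\Mc$, and populations $p_1,\ldots,p_n$ such that
\begin{enumerate}
\item[\rm(a)] more than a fraction $1-\epsilon$ of population $p_i$ favors $\Cc_i$, and
\item[\rm(b)] the $n$ instances $(\Mc,\mu,p_i)$ have the same unique loss minimizer.
\end{enumerate}
Consequently, for any way of deriving a policy from $\mu$ and the fit, there is an $i$ such that the policy learned from $p_i$ gives $\Cc_i$ probability at most $\epsilon$.
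\end{restatable}

To avoid this failure on all instances with at most $m$ messages, such a model needs $a>(m-1)/(kn)-1$ parameters per message. The data are not at fault. Even favorites alone determine the margin matrix, because queries with just two distinct messages have positive probability.

A small example shows where the argument starts. Take the pairwise logit, a common message $x_0$, and two equally rare messages $x_1$ and $x_2$. Suppose $99\%$ of individuals rank $x_1,x_2,x_0$ in that order, and the rest rank $x_2,x_0,x_1$. A rare message is almost always compared with $x_0$, and $x_2$ wins that comparison slightly more often than $x_1$ does. If the rare messages have total base probability below $2\%$, then $x_2$ has the higher win rate and hence the higher reward.

A model with a second parameter per message could use it to record how the rare messages compare with one another. But then we add a layer of still rarer and still better messages. Their second parameters respond mainly to comparisons with the previous layer, so a small minority can again offset the direct comparisons. The proof shows that each layer either produces the failure or uses up one of the $a$ dimensions.

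\subsection{Duplicated Messages}

One might hope to escape by sharing parameters or by tailoring the loss to the number of messages. For exact invariance to duplicates, this saves at most a constant factor relative to NLHF.

\begin{restatable}[quadratic lower bound]{theorem}{ThmQuadratic}
\label{th:quadratic}
Fix $k\ge2$. If an algorithm satisfies Assumption \ref{as:regular} and is duplicate-proof, then, for all sufficiently large $m$,
$$d(m)\ \ge\ \frac{m^2}{4}-km.$$
\end{restatable}

The bound on query size matters. If each individual reports a favorite among all $m$ messages, the distribution of favorites is a duplicate-proof policy with only $m-1$ parameters.

The proof has two parts. In the first, we show that a small symmetric model cannot distinguish complete indifference from any population in which each message's position has the first $k-1$ moments of a uniform position. It outputs the uniform policy for all of them. Duplication turns any policy with positive rational probabilities into a uniform one, a device we borrow from \cite{brandl}. Together these facts force the algorithm to output the maximal lottery on a large family of populations.

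In the second part, we show that this output is expensive to obtain by minimization. Adding cyclic preferences to a population can leave its maximal lottery unchanged while rotating the way that lottery responds to further changes. The response of a loss minimizer is governed by a Hessian, which is symmetric and cannot produce such a rotation. The fitted parameters must therefore record these cycles, and about $m^2/4$ of them are independent. The use of Hessian symmetry to constrain what a loss can elicit goes back to Osband \cite{osband}.

\subsection{Learning from the Policy's Own Samples}

Neither theorem applies to the following algorithm, which keeps one count per message. It starts from any positive integer counts, and its policy $\pi_t$ is proportional to the current counts. At each step, it shows $k$ independent draws from $\pi_t$ to a new individual and adds one to the count of the favorite.

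\begin{restatable}[on-policy imitation]{proposition}{PropImitation}
\label{pr:imitation}
For $k\ge3$, $\pi_t$ converges almost surely to a policy $\pi_*$ that does not depend on the initial counts. This policy is continuous in $p$, and duplicating messages does not change it after merging. It gives probability one to any nonempty set favored by more than a fraction $1-1/k$ of the population.
\end{restatable}

The limit is the stable $(k-1)$-lottery \cite{charikar}, which Cai and Zheng \cite{cai} proposed as a target for alignment. The proof adapts a martingale that Laslier and Laslier \cite{laslier} introduced for tournaments. By Theorem \ref{th:quadratic}, no algorithm that satisfies Assumption \ref{as:regular} with $o(m^2)$ parameters can reproduce this limit.

\section{Closing Remarks}

The failures found in \cite{xu} are not peculiar to IIA. Under our regularity conditions, failures of the same kind arise whenever bounded queries are summarized by one fit of a small model. Two remedies remain available: model all pairs of messages, or let the policy influence the comparisons from which it learns.

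Our results have limits. Theorem \ref{th:majority} may require very uneven base probabilities. Theorem \ref{th:quadratic} rules out exact invariance but does not bound the size of the violation. Both assume smooth losses, which excludes the hinge loss of SLiC. Both also exclude side information, such as the metric on messages used in \cite{procaccia}. It would be useful to know how many parameters are needed for approximate invariance when base probabilities are bounded below.

\appendix

\section{Proofs}

\subsection{Overruled Majorities}

We begin by verifying the examples, and then we prove Theorem \ref{th:majority}.

\begin{lemma}
\label{le:examples}
Assumptions \ref{as:vector} and \ref{as:two} hold at every level $\epsilon\in(0,1/2)$ for
\begin{enumerate}
\item[\rm(a)] any twice continuously differentiable, strongly convex $\ell$;
\item[\rm(b)] $a=1$ and $\ell=-e_1+\ln\sum_i\exp(e_i)+\frac{1}{k(k-1)}\sum_{i\ne j}e_ie_j$;
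\item[\rm(c)] $k=2$ and $\ell(e,e')=-\ln\sum_{i=1}^a w_i\,\varsigma(e_i-e'_i)+\lambda(\|e\|^2+\|e'\|^2)$, where $\varsigma$ is the logistic function, the weights $w_i>0$ sum to one, and $\lambda>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. In (b), the last term has expectation $(\sum_x\mu(x)e_x)^2$, so $\Lc_I$ is convex, and the term only fixes the additive constant in the rewards. We have $e_0=0$, and the second function in Assumption \ref{as:two} is $-qy+\ln(\exp(y)+k-1)$, which is well-posed.

In (c), condition (ii) holds and $e_0=0$. The second function is $-q\ln s-(1-q)\ln(1-s)+\lambda\|y\|^2$, where $s=\sum_iw_i\varsigma(y_i)$. It has a minimizer. At any stationary point,
$$2\lambda y_i=\beta w_i\varsigma'(y_i)\qquad\text{with}\qquad\beta=\frac qs-\frac{1-q}{1-s}.$$
If $\beta\le0$, then $y\le0$ and $s\le1/2<q$, which gives $\beta>0$. Hence $\beta>0$ and $y>0$. The first equation makes each $y_i$ an increasing function of $\beta$, while $\beta$ decreases in $s$. The stationary point is therefore unique. Its Hessian is at least $2\lambda I-\beta\nabla^2s$, which is positive definite because $\varsigma$ is concave on $(0,\infty)$.
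\end{proof}

We next describe how the model treats an additional message of vanishing base probability. Fix an instance $I=(\Mc,\mu,p)$. A ranking $z$ has {\it slots} $j=0,\ldots,|\Mc|$, where slot $j$ lies below exactly $j$ messages. Let $F_I(y;e,z,j)$ be the expected loss of a query that consists of $k-1$ draws from $\mu$, ranked by $z$, and one extra item with vector $y$ in slot $j$. We omit $e$ when it is the minimizer of $\Lc_I$, and $\nabla F_I$ always denotes the gradient in $y$.

A {\it probe} is a distribution $P$ of pairs $(z,j)$ such that $z\sim p$, every slot has positive conditional probability, and $P(j=0)>1-\epsilon$. We call $(I,P)$ {\it regular} if both $\Lc_I$ and $y\mapsto\E_P[F_I(y;z,j)]$ are well-posed. We denote their minimizers by $e^\circ$ and $y^\circ$. Define
$$\Gc_I(y)=\mathrm{span}\big\{\nabla F_I(y;z,j)-\nabla F_I(y;z,j')\ :\ p(z)>0,\ \ j,j'\text{ slots}\big\}\subseteq\R^a.$$
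The {\it rank} of a regular pair is $\dim\Gc_I(y^\circ)$. Assumption \ref{as:two} provides a regular pair with $|\Mc|=1$.

An {\it extension} $I^+$ of $I$ adds $t$ messages, each with base probability $\delta/t$, and multiplies $\mu$ by $1-\delta$. Its population must restrict to $p$ on $\Mc$. The extension is {\it $r$-close} if, for each new message, the joint law of $z$ and that message's slot in $z$ is within distance $r$ of $P$. Likewise, a probe for $I^+$ is $r$-close if the law it induces on rankings and slots of $\Mc$ is within distance $r$ of $P$.

\begin{lemma}
\label{le:rare}
Under Assumption \ref{as:vector}, fix a regular pair $(I,P)$ and a number $t$. There are closed balls $\Bc_0$ around $e^\circ$ and $\Bc$ around $y^\circ$, with $\nabla^2\E_P[F_I]$ positive definite on $\Bc$, such that the following hold for all small $r$ and $\delta$.
\begin{enumerate}
\item[\rm(a)] For every $r$-close extension, $\Lc_{I^+}$ is well-posed, and its minimizer is its only stationary point in $\Bc_0\times\Bc^t$.
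\item[\rm(b)] For every $r$-close probe $Q$ of such an extension, $(I^+,Q)$ is regular.
\end{enumerate}
As $(r,\delta)\to0$, the two minimizers converge uniformly to $(e^\circ,y^\circ,\ldots,y^\circ)$ and $y^\circ$.
\end{lemma}
\begin{proof}
Let $P_i$ be the law associated with new message $i$, and let $y_i$ be its vector. Grouping queries by the number of draws that are new messages gives
\begin{equation}
\label{eq:expansion}
\Lc_{I^+}=(1-\delta)^k\Lc_I(e)+\frac{k\delta(1-\delta)^{k-1}}{t}\sum_{i=1}^t\E_{P_i}[F_I(y_i;e,z,j)]+O(\delta^2).
\end{equation}
The bound on the remainder is uniform on compact sets and also holds for its first two derivatives.

Choose the balls so that $\nabla^2\Lc_I(e)$ and $\nabla_y^2\E_P[F_I(y;e,z,j)]$ are positive definite on $\Bc_0\times\Bc$. For small $r$ and $\delta$, on $\Bc_0\times\Bc^t$, the Hessian of \eqref{eq:expansion} has diagonal blocks at least $cI$ and $c\delta I$ for some $c>0$, and its off-diagonal block is $O(\delta)$. By taking a Schur complement, we see that it is positive definite. So there is at most one stationary point in this set.

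Now minimize \eqref{eq:expansion} over any fixed compact product set that contains $\Bc_0\times\Bc^t$. As $(r,\delta)\to0$, the $e$-component of every minimizer tends to $e^\circ$, because $\Lc_{I^+}\to\Lc_I$ uniformly. Holding that component fixed and dividing the remaining terms by $\delta$ then shows that each $y_i$ tends to $y^\circ$. Hence the minimizer is eventually interior to $\Bc_0\times\Bc^t$. Under condition (i), convexity makes it the unique global minimizer.

Under condition (ii), global minimizers exist, and it suffices to bound them uniformly. Comparing with the zero parameter vector bounds $e$. Next, compare with setting only the $y_i$ to zero. Queries that contain a new message contribute at least $\lambda k(\delta/t)\sum_i\|y_i\|^2$ before this change and $O(\delta)$ after it. So the $y_i$ are bounded too. This proves (a).

For (b), $\E_Q[F_{I^+}]$ converges to $\E_P[F_I]$, along with its first two derivatives, uniformly on compact sets. Under (ii), it is at least $\lambda\|y\|^2$. Under (i), it is convex, since \eqref{eq:expansion} with $t=1$ exhibits every such function as a limit of convex functions of $y$. In both cases it is eventually well-posed, and its minimizer tends to $y^\circ$.
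\end{proof}

\begin{lemma}
\label{le:layer}
Under Assumption \ref{as:vector}, let $(I,P)$ be regular with rank $\rho$. Then either there is a regular pair of rank greater than $\rho$ on $|\Mc|+kn$ messages, or conclusions {\rm(a)} and {\rm(b)} of Theorem \ref{th:majority} hold on $|\Mc|+kn$ messages.
\end{lemma}
\begin{proof}
Suppose that the first alternative fails. We proceed in three steps.

\medskip\noindent{\it Step 1: adding a layer.}
Call a function $c(z,j)$ a {\it tilt} if $\E_P[c\mid z]=0$. The linear map
$$Ac=\E_P\big[c(z,j)\,\nabla F_I(y^\circ;z,j)\big]$$
sends tilts onto $\Gc_I(y^\circ)$. Fix a $\rho$-dimensional space $\Tc$ of tilts on which $A$ is injective.

Add sets $\Cc_1,\ldots,\Cc_n$ of $k$ new messages each, and define a population $p^+$ as follows. Draw $z\sim p$, and give each set an independent slot drawn from $P(\cdot\mid z)$. Each set stays contiguous. Sets that share a slot, and messages within a set, are ordered uniformly at random. Let $I^+$ be the resulting extension, with $\delta$ small. By Lemma \ref{le:rare} and symmetry, its fit assigns the same vector $y^+$ to all new messages. We hold this fit fixed for the rest of the proof.

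For a ranking $w$ in the support of $p^+$, consider a query that consists of $k-1$ draws from the base model and an extra item with vector $y$. Place the extra item in the block $\Cc_i$, in a uniformly random position among the draws that fall in $\Cc_i$. Let $g_i(y;w)$ be the gradient in $y$ of the expected loss. Since draws are exchangeable, the loss under ranking $w$ satisfies
\begin{equation}
\label{eq:block-gradient}
\sum_{x\in\Cc_i}\frac{\partial\,\E[\ell\mid w]}{\partial e_x}=\frac{k\delta}{n}\,g_i(y^+;w)
\end{equation}
at the fit. In particular, $\E_{p^+}[g_i(y^+;w)]=0$.

We claim that
\begin{equation}
\label{eq:affine}
g_i(y;w)\text{ is an affine combination of the vectors }\nabla F_{I^+}(y;w,j)\text{, over slots $j$ of $w$.}
\end{equation}
To see this, let $\gamma(s)$ be the same gradient when each draw in $\Cc_i$ is placed above the extra item independently with probability $s$. Then $\gamma$ is a polynomial of degree at most $k-1$, and $g_i=\int_0^1\gamma(s)\,ds$. The values $\gamma(0),\gamma(1/k),\ldots,\gamma(1)$ are the gradients at the $k+1$ slots in and around $\Cc_i$. Polynomial interpolation gives the claim.

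\medskip\noindent{\it Step 2: showing that $\dim\Gc_{I^+}(y^+)\le\rho$.}
We will find a probe for $I^+$ whose minimizer is exactly $y^+$. Fix $\eta>0$ with $(1-\eta)P(j=0)>1-\epsilon$. For small $c\in\Tc$, define $Q_c$ as follows. Draw $w\sim p^+$, and let $z$ be its restriction to $\Mc$. Draw a slot $j$ of $z$ with probability $(1+c(z,j))P(j\mid z)$. Among the slots of $w$ that lie within $j$, choose the highest with probability $1-\eta$, and otherwise choose one uniformly.

For $c$ in a small closed ball and all small $\delta$, $Q_c$ is a probe, and $(I^+,Q_c)$ is regular by Lemma \ref{le:rare}. Its minimizer $y(c)\in\Bc$ is continuous in $c$. Since the first alternative fails,
\begin{equation}
\label{eq:rank-bound}
\dim\Gc_{I^+}(y(c))\le\rho.
\end{equation}

Write $\E_{Q_c}[\nabla F_{I^+}(y;w,j)]=G(y)+A^+(y)c$, and let $D(y)=\E_{p^+}[g_1(y;w)]-G(y)$. Tilting does not change the law of $w$, so $A^+(y)$ maps $\Tc$ into $\Gc_{I^+}(y)$. By \eqref{eq:affine}, $D(y)\in\Gc_{I^+}(y)$ as well. As $\delta\to0$, both terms of $D$ converge to $\E_P[\nabla F_I]$, so $D\to0$ uniformly on $\Bc$. Also, $A^+(y(c))\to A$ as $(c,\delta)\to0$.

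Shrink the ball of tilts so that, for all small $\delta$, the maps $A^+(y(c))$ are injective on $\Tc$ with uniformly bounded pseudoinverses. By \eqref{eq:rank-bound}, the range of $A^+(y(c))$ is then all of $\Gc_{I^+}(y(c))$. So there is a unique $\tau(c)\in\Tc$ with
$$A^+(y(c))\,\tau(c)=D(y(c)).$$
The map $\tau$ is continuous, and for small $\delta$ it sends the ball into itself. By Brouwer's theorem, it has a fixed point $c$. At this point,
$$\E_{p^+}[g_1(y(c);w)]=G(y(c))+A^+(y(c))\,c=0.$$
For small $\delta$, the function $\E_{p^+}[g_1(\cdot\,;w)]$ is the gradient of a function that is strictly convex on $\Bc$, because its derivative converges uniformly to $\nabla^2\E_P[F_I]$. Its only zero in $\Bc$ is therefore $y^+$. Hence $y(c)=y^+$, and \eqref{eq:rank-bound} completes this step.

\medskip\noindent{\it Step 3: hiding the favorite.}
Let $\mathbf c=(c_1,\ldots,c_n)\in\Tc^n$ be small, with $\sum_ic_i=0$. Obtain a population $p_{\mathbf c}$ from $p^+$ by two changes. First, multiply the probability of $(z,j_1,\ldots,j_n)$ by $1+\sum_ic_i(z,j_i)$, where $j_i$ is the slot of $\Cc_i$. Second, always rank $\Cc_1$ first among the sets in its slot.

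The multiplier averages to one over permutations of $(j_1,\ldots,j_n)$. So neither change affects the joint law of $z$ and the numbers of sets in the slots. At the fit of $I^+$, this law determines the gradient with respect to every old message, and it also determines the expectation of $\sum_ig_i(y^+;w)$. These quantities therefore remain zero.

Let $R_i(\mathbf c)=\E_{p_{\mathbf c}}[g_i(y^+;w)]$. We have just seen that $\sum_iR_i=0$, and by \eqref{eq:affine} the differences $R_i-R_{i'}$ lie in $\Gc_{I^+}(y^+)$. Hence each $R_i$ lies in this space. By Step 2, the affine map $R=(R_1,\ldots,R_n)$ takes values in a linear space of dimension at most $(n-1)\rho$, which is the dimension of its domain.

Under $p_{\mathbf c}$, the law of $(z,j_i)$ is $(1+c_i)P$. So, as $\delta\to0$, $R$ converges to the injective linear map $\mathbf c\mapsto(Ac_1,\ldots,Ac_n)$. For small $\delta$, it follows that $R$ has a zero $\mathbf c$, and this zero tends to $0$ with $\delta$.

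Let $p_1=p_{\mathbf c}$. By \eqref{eq:block-gradient} and the symmetry within each set, the fit of $I^+$ is stationary for $p_1$. By Lemma \ref{le:rare}, it is the unique minimizer for $p_1$. The set $\Cc_1$ is favored whenever $j_1=0$, and for small $\delta$ this has probability greater than $1-\epsilon$. Finally, obtain $p_i$ from $p_1$ by exchanging $\Cc_1$ and $\Cc_i$. This changes neither the base model nor the fit.
\end{proof}

\noindent The theorem follows by repeating this construction.

\ThmMajority*
\begin{proof}
Start from the regular pair on one message given by Assumption \ref{as:two}, and apply Lemma \ref{le:layer} repeatedly. The rank never exceeds $a$, so the second alternative occurs within $a+1$ applications. The policy is then the same for all $n$ populations, and it gives one of the $n$ disjoint sets probability at most $1/n\le\epsilon$.
\end{proof}

\subsection{Duplicated Messages}

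For a policy $\pi$ and a ranking $z$, let $b_x$ be the total probability of the messages ranked below $x$. For a polynomial $G$ with $G(0)=G(1)=0$, define
$$V^G(\pi,p)_x=\E_{z\sim p}\big[G(b_x+\pi(x))-G(b_x)\big].$$
The sum over $x$ telescopes to zero. We say that $p$ is {\it balanced} at $\pi$ if $V^G(\pi,p)=0$ for every such $G$ of degree at most $k$. We write $V^i$ for the case $G(s)=s^i-s$, and note that
\begin{equation}
\label{eq:quadratic}
V^2(\pi,p)_x=\pi(x)\,(\Gamma_p\pi)_x.
\end{equation}

We use two facts about the symmetric group on $m$ letters. Let $\Sc\subset\R^m$ be its standard representation, which consists of the vectors that sum to zero.
\begin{enumerate}
\item[(F1)] For large $m$, the only irreducible representations of dimension less than $m(m-3)/2$ are the trivial one, the sign, $\Sc$, and $\Sc\otimes\mathrm{sign}$ \cite{rasala}.
\item[(F2)] Call a bilinear form on $\Sc$ {\it diagonal} if it can be written as $\sum_xc_xg_xh_x$. For $m\ge5$, the space $\Sc$, the antisymmetric forms on $\Sc$, and the symmetric forms modulo the diagonal ones are nontrivial, absolutely irreducible, and pairwise nonisomorphic. They correspond to the partitions $(m-1,1)$, $(m-2,1,1)$, and $(m-2,2)$ \cite{fulton}.
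\end{enumerate}

\begin{lemma}
\label{le:forced}
Let a duplicate-proof algorithm satisfy Assumption \ref{as:regular}, and let $N$ be large with $d(N)<N(N-3)/2$. Suppose that all probabilities of $\pi$ are positive multiples of $1/N$. If $p$ is tie-free and balanced at $\pi$, then $f(p)=\pi$.
\end{lemma}
\begin{proof}
Work first with $N$ messages. Let $\theta_0=\theta(p_0)$, and let $W$ be the span of the coordinates of $z\mapsto\nabla\ell_N(\theta_0,z)$. A population has fit $\theta_0$ exactly when it gives every function in $W$ mean zero. These populations include $p_0$, which has full support, so they span $W^\perp$. By Assumption \ref{as:regular}(c), they are permuted by relabeling. Thus $W$ is a representation of dimension at most $d(N)$.

Its functions have mean zero under $p_0$, so it has no trivial component. By Assumption \ref{as:regular}(a), each of its functions is a sum of terms, each fixed by all permutations of some three messages. Neither the sign nor $\Sc\otimes\mathrm{sign}$ has a nonzero vector fixed by such a subgroup, so projections onto these components vanish. By (F1), $W$ is a sum of copies of $\Sc$.

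A copy of $\Sc$ is spanned by functions that are fixed by the stabilizer of one message, and such a function depends only on that message's position. So each $w\in W$ can be written as $w(z)=\sum_xs_x(j_x)$, where $j_x$ is the number of messages below $x$. Since $w$ has mean zero, we may take all row and column sums of the array $s_x(j)$ to be zero. Then
$$\E_{p_0}[w\mid j_x=j]=\frac{N}{N-1}\,s_x(j).$$

The left side is a polynomial in $j$ of degree at most $k-1$. Indeed, a term that depends on the order of a set without $x$ contributes a constant. A term whose set contains $x$ contributes a combination of hypergeometric probabilities for the number of its other members that lie below $x$. Hence $s_x(j)=G_x((j+1)/N)-G_x(j/N)$ for a polynomial $G_x$ of degree at most $k$ with $G_x(0)=G_x(1)=0$.

Now obtain $p'$ from $p$ by making $N\pi(y)$ copies of each message $y$. If $x$ is a copy of $y$, then
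$$\E_{p'}[s_x(j_x)]=\frac{V^{G_x}(\pi,p)_y}{N\pi(y)}=0.$$
So $\theta(p')=\theta_0$, and $f(p')=f(p_0)$ is uniform. Merging it gives $\pi$.
\end{proof}

We next describe the balanced populations near the uniform policy $u$. Let $m\ge\max\{5,k+1\}$ be odd, and let $\Pi$ be the orthogonal projection onto $\Sc$. Define
$$\Phi(\pi,p)=\big(\Pi\Gamma_p\pi,\ V^3(\pi,p),\ \ldots,\ V^k(\pi,p)\big)\in\Sc^{k-1}.$$
Because $\pi^\top\Gamma_p\pi=0$, the first component vanishes only if $\Gamma_p\pi=0$. By \eqref{eq:quadratic}, $\Phi(\pi,p)=0$ therefore implies that $p$ is balanced at $\pi$.

Let $J(\pi,p):\Sc\to\Sc^{k-1}$ be the derivative of $\Phi$ in $\pi$. We identify its components with bilinear forms on $\Sc$. The first is the antisymmetric form $\Gamma_p$. Both $\Phi$ and $J$ are linear in $p$, so they extend to {\it perturbations} $\kappa$, by which we mean signed measures on rankings with total mass zero. The pair $(\Phi,J)$ takes values in
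$$\Ec=\Sc^{k-1}\times\{\text{antisymmetric forms}\}\times\{\text{bilinear forms}\}^{k-2}.$$

\begin{lemma}
\label{le:rich}
For all $\pi$ near $u$, the map $\kappa\mapsto\Phi(\pi,\kappa)$ is onto $\Sc^{k-1}$, and the range of $\kappa\mapsto(\Phi(\pi,\kappa),J(\pi,\kappa))$ has codimension at most $(k-2)m$ in $\Ec$. Moreover, there is a population $p$ of full support such that $\Phi(u,p)=0$ and $\Gamma_p$ is nondegenerate on $\Sc$.
\end{lemma}
\begin{proof}
We show that, at $\pi=u$, the second map is onto once its last $k-2$ forms are taken modulo diagonal forms. The first two claims follow, because the diagonal forms have dimension $m$ and rank is lower semicontinuous. The third follows by adding a small perturbation to $p_0$, since $\Sc$ has even dimension.

The target is a sum of copies of the three representations in (F2). They are nontrivial, so $p_0$ maps to zero, and the range is spanned by the orbit of the image of a single ranking. By Schur's lemma, this orbit spans the target provided that, for each of the three representations, the components of that image in its copies are linearly independent.

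Take the ranking with $1$ worst and $m$ best. By \eqref{eq:quadratic}, at $u$ the first component of $\Phi$ is $mV^2$, and the first component of $J$ is $m$ times the antisymmetric part of the derivative of $V^2$. It therefore suffices to examine $V^G$ for a linear combination $G$ of the polynomials $s^i-s$, $2\le i\le k$.

First, $V^G$ has entries $G(i/m)-G((i-1)/m)$, and these all vanish only if $G=0$. Second, put $\phi_i=G'(i/m)$. The derivative of $V^G$ is the form
$$(g,h)\mapsto\sum_{i=1}^{m-1}\phi_i\,(g_i-g_{i+1})(h_1+\cdots+h_i).$$
Use the basis of $\Sc$ given by differences of consecutive unit vectors. Column $i$ of this form has $2\phi_i$ on the diagonal, $-\phi_i$ in the adjacent rows, and zeros elsewhere. Its antisymmetric part vanishes only if $\phi_1=\cdots=\phi_{m-1}$, which forces $G=0$.

Third, for $2\le i\le m-2$, row $i$ of the symmetric part sums to $\phi_i-(\phi_{i-1}+\phi_{i+1})/2$. The corresponding rows of a diagonal form sum to zero. So the symmetric part is diagonal only if $G'$ is affine, that is, only if $G$ is a multiple of $s^2-s$. These are the three required independence statements.
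\end{proof}

Let $\Oc$ be the set of pairs $(\pi,p)$ such that $\pi$ lies in a small open neighborhood of $u$, $p$ has full support, $\Phi(\pi,p)=0$, and $\Gamma_p$ is nondegenerate on $\Sc$. By Lemma \ref{le:rich}, $\Oc$ is a nonempty smooth manifold, and its projection to $\pi$ is a submersion.

Every such $p$ is tie-free. Indeed, if $\Gamma_p\pi'\le0$, then $\pi^\top\Gamma_p\pi'=0$ and $\pi>0$ force $\Gamma_p\pi'=0$. Nondegeneracy then gives $\pi'=\pi$.

\begin{lemma}
\label{le:rotation}
Let $\theta(p)\in\R^d$ be the fit of a twice continuously differentiable loss $\ell$ that satisfies Assumption \ref{as:regular}{\rm(b)}. If $\theta(p)$ determines $\pi$ for $(\pi,p)\in\Oc$, then
$$d\ \ge\ \frac{(m-1)(m-3)}{4}-(k-2)m.$$
\end{lemma}
\begin{proof}
By the implicit function theorem, $\theta$ is continuously differentiable. Fix a point $(\pi,p)\in\Oc$ at which the derivative of $\theta$ along $\Oc$ has maximal rank, and let $\theta_*=\theta(p)$. Near this point the rank is constant, and the policy is constant on the fibers of $\theta$. By the constant rank theorem, the policy locally equals $\psi\circ\theta$ for a continuously differentiable function $\psi$ defined near $\theta_*$.

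We suppress the argument $\pi$ of $J$. For a signed measure $\kappa$, define
$$B\kappa=\sum_z\kappa(z)\nabla\ell(\theta_*,z)\qquad\text{and}\qquad H(\kappa)=\sum_z\kappa(z)\nabla^2\ell(\theta_*,z).$$
Let $T$ be a linear right inverse of $\Phi(\pi,\cdot)$ with values in the perturbations.

Take any perturbation $\kappa$ with $\Phi(\pi,\kappa)=0$ and $B\kappa=0$. For small real $s$, the point $(\pi,p+s\kappa)$ lies in $\Oc$ and still has fit $\theta_*$. For each $h\in\Sc$, the vector $(h,-TJ(p+s\kappa)h)$ is tangent to $\Oc$ at that point, and the derivative of $\theta$ there is $-H(p+s\kappa)^{-1}B$. The chain rule gives
\begin{equation}
\label{eq:pencil}
\psi'(\theta_*)\,\big(H(p)+sH(\kappa)\big)^{-1}BT\,\big(J(p)+sJ(\kappa)\big)=\mathrm{id}_{\Sc}.
\end{equation}

The left side is rational in $s$. Hence \eqref{eq:pencil} holds for every complex $s$ at which $H(p)+sH(\kappa)$ is invertible. Since $H(p)$ is positive definite and $H(\kappa)$ is symmetric, this includes every nonreal $s$. We conclude that
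\begin{equation}
\label{eq:injective}
J(p)+sJ(\kappa)\text{ is injective over }\mathbb{C}\text{ for every nonreal }s.
\end{equation}

Choose a basis of $\Sc$ in which the form $\Gamma_p$ has the matrix $\Omega$ below, and consider the linear maps of $\Sc$ with matrices $A$:
$$\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad A=\begin{pmatrix}X&Y\\Y&-X\end{pmatrix},\qquad X^\top=-X,\quad Y^\top=-Y.$$
They form a space of dimension $(m-1)(m-3)/4$, and both $A$ and $\Omega A$ are antisymmetric. Since $\Omega$ is invertible, the pairs $(0,J(p)A)$ form a subspace of $\Ec$ of the same dimension.

By Lemma \ref{le:rich}, the pairs $(\Phi(\pi,\kappa),J(\kappa))$ with $B\kappa=0$ form a subspace of codimension at most $(k-2)m+d$. If the claimed bound fails, the two subspaces share a nonzero element. That is, there is a perturbation with $\Phi(\pi,\kappa)=0$, $B\kappa=0$, and $J(\kappa)=J(p)A$ for some $A\ne0$. This $A$ has a nonzero imaginary eigenvalue $\nu$. For $s=-1/\nu$, the map $J(p)+sJ(\kappa)=J(p)(I+sA)$ is not injective, which contradicts \eqref{eq:injective}.
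\end{proof}

\noindent We can now combine the two parts.

\ThmQuadratic*
\begin{proof}
Suppose that the bound fails for an infinite set of sizes. Every large $N$ in this set has $d(N)<N(N-3)/2$. Fix one large size $m_1$ in the set, and let $m$ be whichever of $m_1$ and $m_1-1$ is odd.

Policies on $m$ messages whose probabilities are positive multiples of $1/N$, for some large $N$ in the set, are dense. Since the projection of $\Oc$ to $\pi$ is open, Lemma \ref{le:forced} gives $f(p)=\pi$ on a dense subset of $\Oc$. By continuity, $f(p)=\pi$ on all of $\Oc$.

If $m=m_1$, then the fit determines $\pi$ on $\Oc$. If $m=m_1-1$, replace one message by two copies and average $\ell_{m_1}$ over their order. This gives a loss on rankings of $m$ messages that satisfies Assumption \ref{as:regular}(b) and has $d(m_1)$ parameters. Its fit determines $\pi$ on $\Oc$ because the algorithm is duplicate-proof. In either case, Lemma \ref{le:rotation} yields
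$$d(m_1)\ \ge\ \frac{(m_1-2)(m_1-4)}{4}-(k-2)m_1\ \ge\ \frac{m_1^2}{4}-km_1,$$
a contradiction.
\end{proof}

\subsection{NLHF}

\PropNash*
\begin{proof}
The squared loss is strongly convex, and its minimizer is the margin matrix. Assumption \ref{as:regular} follows. The set of maximal lotteries has a closed graph in $p$, so the policy is continuous wherever that set is a singleton. Copies of a message have margin zero against one another and inherit all other margins. Hence every maximal lottery of a duplicated population merges to a maximal lottery of the original.

Finally, let a strict majority favor $\Cc$, and suppose that $\pi(\Cc)<1$. Let $\pi'$ be $\pi$ conditioned on $\Cc$, or any policy on $\Cc$ if $\pi(\Cc)=0$. Then $\pi'^\top\Gamma_p\pi>0$, so $\pi$ is not maximal.
\end{proof}

\subsection{On-Policy Imitation}

Let $\phi(s)=ks^{k-1}-1$ and, with $b_x$ as before, define
$$r(x\mid\pi)=\E_{z\sim p}\left[\int_0^1\phi\big(b_x+s\pi(x)\big)\,ds\right].$$
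The favorite among $k$ draws from $\pi$ is $x$ with probability $\pi(x)(1+r(x\mid\pi))$. In particular, $\sum_x\pi(x)r(x\mid\pi)=0$.

\begin{lemma}
\label{le:monotone}
If $k\ge3$ and $\pi\ne\pi'$, then $\sum_x\pi'(x)r(x\mid\pi)+\sum_x\pi(x)r(x\mid\pi')>0$.
\end{lemma}
\begin{proof}
It suffices to treat one ranking. Accumulating the probabilities of $\pi$ and $\pi'$ from the worst message to the best traces a piecewise linear curve $(v,w)$ from $(0,0)$ to $(1,1)$. The sum in question is $\int\phi(v)\,dw+\int\phi(w)\,dv$. Integrating by parts and using $\int\phi(v)\,dv=0$, we find that it equals
$$\int\big[\phi(w)-\phi(v)-\phi'(v)(w-v)\big]\,dv.$$
Since $\phi$ is strictly convex, this is positive unless $w=v$ on every segment with $\pi(x)>0$. In that case $\pi=\pi'$.
\end{proof}

\PropImitation*
\begin{proof}
By Kakutani's theorem, some policy $\pi_*$ is supported on the maximizers of $r(\cdot\mid\pi_*)$. It satisfies $r(x\mid\pi_*)\le0$ for all $x$, with equality on its support. By Lemma \ref{le:monotone}, no other policy satisfies these inequalities, and
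$$g(\pi)=\sum_x\pi_*(x)\,r(x\mid\pi)$$
is positive for all $\pi\ne\pi_*$. Uniqueness and the continuity of $r$ imply that $\pi_*$ is continuous in $p$. Splitting probability equally among duplicates leaves $r$ unchanged, so uniqueness also gives the claim about duplication.

Let $n_t(x)$ be the counts, let $N_t$ be their total, and let $h(n)=\sum_{i=1}^{n-1}1/i$. Following \cite{laslier}, define $U_t=\sum_x\pi_*(x)\big(h(N_t)-h(n_t(x))\big)\ge0$. Its conditional expected increment is
$$\frac1{N_t}-\sum_x\pi_*(x)\,\frac{\pi_t(x)(1+r(x\mid\pi_t))}{n_t(x)}=-\frac{g(\pi_t)}{N_t}.$$
So, almost surely, $U_t$ converges and $\sum_tg(\pi_t)/N_t<\infty$. Since $\sum_t1/N_t=\infty$, a subsequence of $\pi_t$ converges to $\pi_*$. Counts never decrease, so $n_t(x)\to\infty$ on the support of $\pi_*$. It follows that $U_t+\sum_x\pi_*(x)\ln\pi_t(x)\to0$. The Kullback--Leibler divergence $\mathbf d_{\mathrm{KL}}(\pi_*\|\pi_t)$ therefore converges. Its limit along the subsequence is zero, so $\pi_t\to\pi_*$.

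Finally, let a fraction $\alpha>1-1/k$ favor $\Cc$. If $\pi_*(\Cc)=0$, then $r(x\mid\pi_*)\ge k\alpha-1>0$ for $x\in\Cc$, which is impossible. Suppose instead that $0<\pi_*(\Cc)<1$. The favorite has distribution $\pi_*$, so the probability that it lies in $\Cc$ equals the expected share of the query in $\Cc$. These two quantities agree on queries that lie entirely inside or entirely outside $\Cc$. On all other queries, the first is at least $\alpha$ and the second is at most $1-1/k$. This contradiction shows that $\pi_*(\Cc)=1$.
\end{proof}

\end{document}
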